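# Sequential anomaly identification with sampling constraints among many sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential anomaly identification for nonparametric composite hypotheses when the number $M$ of sources grows and a fraction $\rho$ of them can be sampled per time instant. Both familywise error probabilities are controlled under every configuration of densities. Speed is measured over sparsity classes in which most sources are close to one unknown density. For every such class we determine the minimax expected stopping time to first order, both when the sampling constraint holds at every instant and when it holds on average. The answer involves the number of sources with a given density that could go unnoticed among the others. In Gaussian models this brings in the Ingster–Donoho–Jin detection boundary. Under the pathwise constraint, one policy is asymptotically optimal for all sparsity classes. Under the average constraint the optimal time can be strictly smaller, and for every $\rho\in(0,1)$ there is a Gaussian problem in which no policy attains it for all classes.

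## I. Introduction

A wideband receiver or a network monitor can read only some of its data sources at a time, usually because there are very many of them. It must find the anomalous sources quickly and make no mistake with high probability, although it knows the regular and anomalous distributions only roughly.

The optimality theory for this problem keeps the number $M$ of sources fixed while the error levels $\alpha,\beta$ vanish. Simple hypotheses were treated under full sampling in [4], and under sampling constraints in [2], [3]. Tsopelakos, Fellouris and Milenkovic [1] extended the theory to nonparametric classes of densities. For fixed $M$, second-order results are available under full sampling [5], and first-order results no longer need regularity conditions [6]. The first-order picture is simple. Each source is sampled until the nearest density of the opposite class is ruled out. One policy is optimal at all configurations. For an integer budget, it does not matter whether the budget is enforced at every instant or on average.

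This theory neglects $\log M$ relative to $|\log\alpha|$, which is hard to justify when the sources are numerous. Growing $M$ has been studied in sparse recovery [8]–[10], and up to constant factors in top-$k$ bandit problems [11]. Those works count observations. Here the cost is time, and a source yields at most one observation per instant.

We solve the problem of [1] to first order when $M\to\infty$ and the budget is proportional to $M$. The picture changes in three ways.

1. The evidence needed against a density $g$ depends on how many sources could have density $g$ without being noticed by the stopping time. We call the exponent of this number the *concealment exponent*. It can affect the optimal time even if no source has density $g$.
2. The two forms of the sampling constraint have different optimal times, and we determine both (Theorems 3.1 and 3.2).
3. A universally optimal policy exists under the pathwise constraint (Theorem 3.1). Under the average constraint of [1], [2], it need not exist (Theorem 3.3).

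Several ideas are borrowed. The detection boundary for sparse mixtures is due to Ingster [12] and Donoho and Jin [13]; see [14] for general densities. Relaxing a worst-case correction through a preliminary confidence set appears in [15], [16], and instance-dependent union bounds appear in [11]. Proposition 4.2 is a one-sided version of the duality between linear estimators and two-point lower bounds [17], [18]. Optimizing over blocks of observations resembles the construction in [7]. Empirical divergences on refining partitions come from [19], [20].

Section II formulates the problem, and Section III states the results with two examples. Section IV proves the lower bounds. Section V constructs the policy, and Section VI proves the upper bounds. Section VII proves the impossibility result, and Section VIII concludes.

We write $[M]:=\{1,\dots,M\}$ and $L:=\log M$. The $n$-fold product of a density $f$ is $f^n$, and $\langle\varphi\rangle_f:=\int\varphi f^n$ for a function $\varphi$ of $n$ observations. The unit mass at $g$ is $\delta_g$. Limits are as $M\to\infty$ unless stated otherwise, and "w.h.p." means with probability tending to one.

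## II. Problem formulation

Let $\Phi^0$ and $\Phi^1$ be the classes of regular and anomalous densities with respect to a $\sigma$-finite measure $\nu$ on a space $\mathbb S$, and let $\Phi:=\Phi^0\cup\Phi^1$. We assume that

- $\Phi^0$ and $\Phi^1$ are nonempty, disjoint and compact in $\mathsf L^1$;
- all densities in $\Phi$ are strictly positive, and $D(f,g):=\int f\log(f/g)<\infty$ for all $f,g\in\Phi$.

These conditions follow from the separation assumption and conditions (a), (b), (d), (e) of [1]. Two densities are *opposite* if they belong to different classes.

Source $i\in[M]$ has an unknown density $f_i\in\Phi$, and $A:=\{i:f_i\in\Phi^1\}$. We denote by $X_i(n)$ the $n$th observation taken from source $i$. All observations are independent.

At each time $n$, a policy samples a possibly empty set $R(n)\subseteq[M]$, chosen from past data and independent randomization. It stops at an almost surely finite stopping time $T$ and declares a set $\Delta$ anomalous. Let $N_i(n)$ be the number of observations from source $i$ up to time $n$, and let $N(n):=\sum_iN_i(n)$.

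*Error constraints:* For every $\boldsymbol f\in\Phi^M$,
$$\mathsf P_{\boldsymbol f}(\Delta\setminus A\ne\emptyset)\le\alpha,\qquad \mathsf P_{\boldsymbol f}(A\setminus\Delta\ne\emptyset)\le\beta. \tag{1}$$

*Sampling constraints:* Let $K\in[M]$. Among the policies satisfying (1),

- the pathwise class $\mathcal C^{\rm pw}$ consists of those with $|R(n)|\le K$ for all $n$;
- the average class $\mathcal C^{\rm av}$ consists of those with $\mathsf E_{\boldsymbol f}[N(T)]\le K\,\mathsf E_{\boldsymbol f}[T]$ for all $\boldsymbol f$, as in [1].

*Asymptotic regime:* As $M\to\infty$, we assume that $\alpha,\beta\to0$ and
$$K/M\to\rho\in(0,1],\qquad |\log\alpha|/L\to a,\qquad |\log\beta|/L\to b,$$
where $a,b\in[0,\infty)$. In particular, the error levels may vanish arbitrarily slowly. We set $(\alpha_g,a_g):=(\alpha,a)$ for $g\in\Phi^0$, and $(\alpha_g,a_g):=(\beta,b)$ for $g\in\Phi^1$.

*Sparsity classes:* A benchmark tailored to a single $\boldsymbol f$ knows where the anomalies are, so it ignores the cost of finding them (cf. [11]). We therefore use permutation-invariant classes.

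A *profile* is an upper semicontinuous function $h:\Phi\to\{-\infty\}\cup[0,1]$ that equals $1$ at exactly one density, denoted $f_*$. Its support $F:=\{h\ge0\}$ is compact. Let
$$\boldsymbol\Phi_M(h):=\Big\{\boldsymbol f\in F^M:\ \sum_{i=1}^M M^{-h(f_i)}\le L\Big\}. \tag{2}$$
Roughly, at most $M^{h(f)}$ sources have a density near $f$. For instance, "at most about $M^s$ anomalies, with arbitrary and possibly distinct densities" corresponds to $h\equiv s$ on $\Phi^1$. For every $\delta>0$ there is $c>0$ such that
$$\#\{i:\|f_i-f_*\|_1\ge\delta\}\le LM^{1-c}\qquad\text{for all }\boldsymbol f\in\boldsymbol\Phi_M(h). \tag{3}$$

For $\bullet\in\{\mathrm{pw},\mathrm{av}\}$, define
$$\mathcal J^\bullet_h:=\inf_{\mathcal C^\bullet}\ \sup_{\boldsymbol f\in\boldsymbol\Phi_M(h)}\mathsf E_{\boldsymbol f}[T].$$
A sequence of policies in $\mathcal C^\bullet$ is *asymptotically optimal for $h$* if it attains $\mathcal J_h^\bullet$ up to a factor $1+o(1)$. The profile is used only to measure speed: (1) must hold on all of $\Phi^M$.

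## III. Main results

### A. The concealment exponent

A *probe of length $n\ge0$* is a bounded measurable function $\varphi:\mathbb S^n\to\mathbb R$ with $\langle\varphi\rangle_f\ge0$ for all $f\in\Phi$. The function itself may take negative values. For $s>0$, let
$$\|\varphi\|_s:=\max\Big\{\|\varphi\|_\infty,\ \sup_{f\in F}e^{sh(f)}\langle\varphi\rangle_f,\ \sup_{f\in F}\big(e^{sh(f)}\langle\varphi^2\rangle_f\big)^{1/2}\Big\}.$$
For $\tau>0$ and $g\in\Phi$, the *concealment exponent* is
$$H_\tau(g):=\inf\Big\{\frac1s\log\frac{\|\varphi\|_s}{\langle\varphi\rangle_g}:\ s>0,\ \varphi\text{ a probe of length at most }\tau s,\ \langle\varphi\rangle_g>0\Big\}. \tag{4}$$
We will show that $M^{H_\tau(g)}$ is essentially the best bound on the number of sources with density $g$ that can be certified by time $\tau L$.

**Proposition 3.1.** *(i) We have $\max\{0,h(g)\}\le H_\tau(g)\le1$, and $H_\tau(g)$ is nonincreasing and convex in $\tau$.*

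*(ii) If $F=\{p_1,\dots,p_r\}$ is finite, then*
$$H_\tau(g)=\max\Big\{h(g),\ \max_{\lambda\in[0,\infty)^r,\ |\lambda|\le1/2}\Big[\sum_k\lambda_kh(p_k)-\tau\Psi_\lambda(g)\Big]\Big\}, \tag{5}$$
*where $|\lambda|:=\sum_k\lambda_k$ and*
$$\Psi_\lambda(g):=(1-|\lambda|)\log\int g\prod_k(g/p_k)^{\lambda_k/(1-|\lambda|)}\in[0,\infty].$$

The proof is in Appendix A. Jensen's inequality gives $\Psi_\lambda(g)\ge\sum_k\lambda_kD(g,p_k)$. Hence, for finite $F$,
$$H_\tau(g)\le\max\Big\{h(g),\ \tfrac12\max_k\big(h(p_k)-\tau D(g,p_k)\big)^+\Big\}. \tag{6}$$

### B. The optimal expected stopping time

For opposite $f,g$ and $x,y\ge0$, let
$$C_\gamma(f,g):=-\log\int f^\gamma g^{1-\gamma},\qquad \Gamma(f,g;y,x):=\inf_{0<\gamma<1}\frac{\gamma y+(1-\gamma)x}{C_\gamma(f,g)}.$$
Thus $\Gamma L$ is the first-order fixed sample size for error probabilities $M^{-y}$ under $f$ and $M^{-x}$ under $g$. The function $\Gamma$ is concave and nondecreasing in $(y,x)$, and
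$$\Gamma(f,g;y,0)=y/D(g,f),\qquad \Gamma(f,g;0,x)=x/D(f,g).$$

Put $x_\tau(g):=a_g+H_\tau(g)$ and define
$$S_\rho(\tau):=\sup_{f,g,u}\Big\{\frac u\rho+\Gamma\big(f,g;\ h(f)-uD(f_*,f),\ x_\tau(g)-uD(f_*,g)\big)\Big\}, \tag{7}$$
$$B(\tau):=\sup_{g\text{ opposite to }f_*}\ \frac{x_\tau(g)}{D(f_*,g)}. \tag{8}$$
In (7), the supremum is over *admissible* triples: $f\in F$, $g$ is opposite to $f$, and $u\ge0$ leaves the last two arguments of $\Gamma$ nonnegative.

A typical source needs $B(\tau)L$ observations. Formula (7) describes the slowest source. It looks typical for $uL$ observations, which take time $uL/\rho$ to collect, and then stays ambiguous between $f$ and $g$ for as long as possible.

Jensen's inequality gives, for every distribution $P$,
$$\gamma D(P,f)+(1-\gamma)D(P,g)\ge C_\gamma(f,g). \tag{9}$$
Taking $P=f_*$ shows that for $\rho=1$ the supremum in (7) may be restricted to $u=0$.

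Both $S_\rho$ and $B$ are bounded and nonincreasing, and $S_\rho\ge1/D(g,f_*)$ for any $g$ opposite to $f_*$. The following constants are therefore positive and finite:
$$\tau^{\rm pw}(h):=\inf\{\tau:S_\rho(\tau)<\tau\},\qquad \tau^{\rm av}(h):=\inf\{\tau:S_1(\tau)<\tau,\ B(\tau)<\rho\tau\}.$$

**Theorem 3.1.** *For every profile $h$,*
$$\mathcal J_h^{\rm pw}\sim\tau^{\rm pw}(h)\log M.$$
*The policy of Section V depends only on $\Phi^0,\Phi^1,M,K,\alpha,\beta$, belongs to $\mathcal C^{\rm pw}$, and is asymptotically optimal for every profile.*

**Theorem 3.2.** *For every profile $h$,*
$$\mathcal J_h^{\rm av}\sim\tau^{\rm av}(h)\log M.$$

Since $B\le S_1$, the two constants agree when $\rho=1$. In that case one policy is universally optimal under either constraint. This fails for every smaller $\rho$. Let $g_\theta$ denote the $\mathcal N(\sqrt2\,\theta,1)$ density.

**Theorem 3.3.** *Let $\rho\in(0,1)$, $\Phi^0=\{g_0\}$ and $\Phi^1=\{g_\theta:1\le\theta\le2\}$. There exist $a=b>0$ and two profiles such that no sequence of policies in $\mathcal C^{\rm av}$ is asymptotically optimal for both.*

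### C. Two illustrative examples

For the Gaussian densities above,
$$D(g_\theta,g_{\theta'})=(\theta-\theta')^2,\qquad \Gamma(g_\theta,g_{\theta'};y,x)=\frac{(\sqrt y+\sqrt x)^2}{(\theta-\theta')^2}.$$

*The two constraints differ.* Let $\Phi^0=\{g_0\}$, $\Phi^1=\{g_1\}$, $h(g_0)=1$, $h(g_1)=s\in[0,1)$ and $a=b=0$. By Proposition 3.1 and (6), $H_\tau(g_1)=s$ for $\tau\ge1$. Maximizing $u/\rho+(1+\sqrt{s-u})^2$ over $u\in[0,s]$ gives
$$\tau^{\rm pw}=\begin{cases}\dfrac s\rho+\dfrac1{1-\rho},&\rho\le\dfrac{\sqrt s}{1+\sqrt s},\\[2mm](1+\sqrt s)^2,&\text{otherwise,}\end{cases}\qquad\quad \tau^{\rm av}=\max\Big\{\frac s\rho,\ (1+\sqrt s)^2\Big\}.$$
The value $(1+\sqrt s)^2$ is the classical fixed-sample threshold for exact recovery [21]. In this example, sampling half of the sources is as fast as sampling all of them, at every sparsity level.

*An absent density matters.* If $p_k=g_{\theta+\delta_k}$, then
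$$\Psi_\lambda(g_\theta)=\sum_k\lambda_k\delta_k^2+\frac{(\sum_k\lambda_k\delta_k)^2}{1-|\lambda|}.$$
For a single atom with exponent $1$, put $v:=\tau\delta_1^2$. The inner maximum in (5) is $1/2-v$ for $v\le1/4$, and $(1-\sqrt v)^2$ for $1/4\le v\le1$. This is the detection boundary of [12], [13].

Now let $K=M$, $a=2$, $b=0$, $\Phi^0=\{g_0,g_{1/4}\}$ and $\Phi^1=\{g_1\}$. Take $h(g_0)=1$, $h(g_1)=0$ and $h(g_{1/4})=-\infty$. For $\tau\ge1$,
$$S_1(\tau)=\tfrac{16}9\big(2+H_\tau(g_{1/4})\big).$$
Formula (5) gives $H_4(g_{1/4})=1/4$, attained by putting weight $1/2$ on $g_0$. The optimal time is therefore $4L$, to first order.

Ruling out the nearest regular density at level $\alpha$ would suggest $32L/9$, which is unattainable. Bonferroni thresholds, as in the nonparametric policy of [1], require at least $16L/3$.

## IV. Universal asymptotic lower bounds

A *prior* $\pi$ is a countably supported probability measure on $\Phi$, which may depend on $M$. Under $\mathsf P_\pi$, the densities $f_i$ are iid with law $\pi$. Throughout this section we consider an arbitrary sequence of policies satisfying (1).

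### A. Sources that cannot be classified in time

The first lemma is a form of Chernoff's theorem. It is proved in Appendix B.

**Lemma 4.1.** *Let $f,g$ be opposite, $x,y\ge0$, $0\le w<\Gamma(f,g;y,x)$ and $n=\lfloor wL\rfloor$. If $U,V\to\infty$ with $U\ge M^{y-o(1)}$ and $V\ge M^{x-o(1)}$, then $\int\min\{Uf^n,Vg^n\}\to\infty$.*

**Lemma 4.2.** *Let the $f_i$ be independent with laws $q_i$, and let $f,g$ be opposite. Suppose that $q_i\{f\}\ge q>0$ and $q_i\{g\}\ge q'>0$ for all $i$ in a set $\mathcal I$. A randomized rule sees $n$ observations from each source and either abstains or outputs $\Delta$. If it misclassifies some source in the class of $g$ with probability at most $\varepsilon$, then*
$$\mathsf P(\text{it outputs }\Delta=A)\le\frac6z,\qquad z:=|\mathcal I|\int\min\{qf^n,\ q'g^n/\varepsilon\}.$$

*Proof.* Let $Y_i$ be the data of source $i$. Let $E_i$ be the event that the rule puts $i$ in the class of $f$ and classifies all other sources correctly. The events $E_i\cap\{f_i=g\}$ are disjoint errors, so
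$$\sum_{i\in\mathcal I}\mathsf P(E_i\mid f_i=g)\le\varepsilon/q'.$$
Define
$$W:=\sum_{i\in\mathcal I}\frac{q}{q_i\{f\}}\,\mathbf 1\{f_i=f\}\,\min\Big\{1,\frac{q'g^n(Y_i)}{q\varepsilon f^n(Y_i)}\Big\}.$$
This is a sum of independent $[0,1]$-valued variables with mean $z$, so $\mathsf P(W<z/2)\le4/z$. Changing the density of source $i$ from $f$ to $g$ in the $i$th term gives
$$\mathsf E[W;\Delta=A]\le\frac{q'}\varepsilon\sum_{i\in\mathcal I}\mathsf P(E_i\mid f_i=g)\le1.$$
Hence $\mathsf P(\Delta=A,\ W\ge z/2)\le2/z$. ∎

**Proposition 4.1.** *Let $f,g$ be opposite and $x,y\ge0$. Suppose that $M\pi\{f\}\ge M^{y-o(1)}$ and $M\pi\{g\}/\alpha_g\ge M^{x-o(1)}$, and that both left-hand sides tend to infinity.*

*(i) If $w<\Gamma(f,g;y,x)$, then $\mathsf P_\pi(T\le wL)\to0$.*

*(ii) Suppose also that $\pi\{f_*\}\to1$. Let $0<u'<u$ satisfy*
$$y':=y-uD(f_*,f)>0,\qquad x':=x-uD(f_*,g)>0,$$
*and let $0\le w<\Gamma(f,g;y',x')$. Then, for all stopping times $\sigma\le T$,*
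$$\mathsf P_\pi\big(N(\sigma)\le u'ML,\ T\le\sigma+wL\big)\to0.$$

*Proof.* For (i), apply Lemma 4.2 to the rule that abstains if $T>wL$. Then use Lemma 4.1 and $\mathsf P_\pi(\Delta\ne A)\le\alpha+\beta\to0$.

For (ii), put $\mathcal L_{i,n}(p):=\prod_{m\le n}(p/f_*)(X_i(m))$. Given the history $\mathcal F_\sigma$, the densities $f_i$ are independent, with laws
$$q_i\{p\}\propto\pi\{p\}\,\mathcal L_{i,N_i(\sigma)}(p).$$
Choose $\epsilon>0$ with $4\epsilon<\min\{x',y'\}$ and $w<\Gamma(f,g;y'-3\epsilon,x'-4\epsilon)$. Call source $i$ *ordinary* if $f_i=f_*$ and
$$\sup_n\int\mathcal L_{i,n}\,d\pi\le M^\epsilon,\qquad \min_{n\le uL}\mathcal L_{i,n}(p)\ge M^{-uD(f_*,p)-\epsilon}\quad\text{for }p\in\{f,g\}.$$
By Ville's inequality and the strong law of large numbers, all but $o_{\mathsf P}(M)$ sources are ordinary.

On $\{N(\sigma)\le u'ML\}$, at least $(1-u'/u)M$ sources have $N_i(\sigma)\le uL$. For large $M$, each ordinary one among them belongs to the $\mathcal F_\sigma$-measurable set
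$$\mathcal I:=\big\{i:\ q_i\{f\}\ge M^{y'-1-3\epsilon},\ \ q_i\{g\}\ge\alpha_gM^{x'-1-3\epsilon}\big\}.$$
Thus $|\mathcal I|\ge(1-u'/u)M/2$ on that event, apart from a set of vanishing probability.

By Markov's inequality, the conditional probability given $\mathcal F_\sigma$ of misclassifying a source in the class of $g$ is w.h.p. at most $\alpha_gM^\epsilon$. Apply Lemma 4.2, conditionally on $\mathcal F_\sigma$, to the next $\lfloor wL\rfloor$ observations of every source. By Lemma 4.1, the event in (ii) intersected with $\{\Delta=A\}$ has vanishing probability. So does $\{\Delta\ne A\}$. ∎

### B. Concealing sources

**Proposition 4.2.** *Fix $g\in\Phi$ and $\tau>0$. For each $M$ there is a finitely supported measure $\mu$ on $F$, with $\int M^{-h}d\mu\le2$, that has the following property. If $M\pi\ge M^{-o(1)}\mu$ and $\eta>0$, then there are priors $\pi'$ such that*
$$\pi'\ge(1-o(1))\pi,\qquad M\pi'\{g\}\ge M^{H_\tau(g)-\eta-o(1)},$$
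*and the joint laws of the first $n:=\lfloor\tau L\rfloor$ observations of all sources under $\mathsf P_\pi$ and $\mathsf P_{\pi'}$ differ by $o(1)$ in total variation.*

*Proof.* We use Fan's theorem [22]: if a system of inequalities $c_\iota\le0$, with each $c_\iota$ convex and lower semicontinuous on a compact convex set, has no solution, then some finite nonnegative combination of the $c_\iota$ is strictly positive on that set.

Put $m:=M^{H_\tau(g)}$. On the weak\* compact unit ball of $\mathsf L^\infty(\nu^{\otimes n})$, consider the system
$$2-m\langle\varphi\rangle_g\le0,\qquad -\langle\varphi\rangle_f\le0\ \ (f\in\Phi),\qquad M^{h(f)}\langle\varphi+\varphi^2\rangle_f-1\le0\ \ (f\in F).$$
These functions are convex and weak\* lower semicontinuous. A solution would be a probe with $\|\varphi\|_L\le1$ and $\langle\varphi\rangle_g\ge2/m$, which contradicts (4).

Hence there are $c\ge0$ and finitely supported measures $\zeta$ on $\Phi$ and $\mu$ on $F$ such that, whenever $|\varphi|\le1$,
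$$c\,(2-m\langle\varphi\rangle_g)-\int\langle\varphi\rangle_f\,\zeta(df)+\int\langle\varphi+\varphi^2\rangle_f\,\mu(df)>\int M^{-h}d\mu.$$
Taking $\varphi=0$ shows that $c>0$. We normalize to $c=1$, and then $\int M^{-h}d\mu<2$.

Let $\kappa:=m\delta_g+\zeta-\mu$, and set $r:=\int f^n\kappa(df)$ and $Q:=\int f^n\mu(df)$. The last display implies $\int(\varphi r-\varphi^2Q)\le2$. Choosing $\varphi=r/(2Q+|r|)$ gives
$$\int\frac{r^2}{2Q+|r|}\le4. \tag{10}$$

Let $\epsilon:=M^{-\eta}$. Since $\epsilon\mu\le o(1)M\pi$, the measure $M\pi+\epsilon\kappa$ is nonnegative for large $M$. Let $\pi'$ be its normalization, and put $P:=M\int f^n\pi(df)$.

For large $M$ we have $P\ge2\epsilon Q$. Since $r\ge-Q$, this gives $2P+\epsilon r\ge\epsilon(2Q+|r|)$. By (10),
$$\int\big(\sqrt{P+\epsilon r}-\sqrt P\big)^2\le\int\frac{\epsilon^2r^2}{2P+\epsilon r}\le4\epsilon. \tag{11}$$
As $\int P=M$, the normalizing constant is $M(1+o(1))$. This yields the two stated bounds on $\pi'$.

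Nonzero vectors satisfy $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$. By (11), the laws of one source's data under $\pi$ and $\pi'$ therefore have squared Hellinger distance at most $16\epsilon/M$. For $M$ independent sources it is at most $16\epsilon\to0$. ∎

### C. The lower bounds in Theorems 3.1 and 3.2

We use the following observation. If $\pi$ is supported on $F$ and $M\int M^{-h}d\pi=o(L)$, then Markov's inequality gives $\boldsymbol f\in\boldsymbol\Phi_M(h)$ w.h.p. under $\mathsf P_\pi$.

*Pathwise constraint.* Let $0<\tau<\tau^{\rm pw}(h)$. By monotonicity, $S_\rho(\tau)>\tau$, so some admissible $(f,g,u)$ has value greater than $\tau$ in (7). Take $\mu$ from Proposition 4.2. Let $M\pi$ be the sum of
$$\mu/L,\qquad \min\{\sqrt L\,M^{h(f)},\ M/L\}\,\delta_f,$$
and the remaining mass placed at $f_*$. Then $\pi\{f_*\}\to1$ and $\boldsymbol f\in\boldsymbol\Phi_M(h)$ w.h.p. It suffices to prove that $\mathsf P_\pi(T\le\tau L)\to0$.

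Apart from randomization, this event depends only on the first $\lfloor\tau L\rfloor$ observations of each source. We may therefore replace $\pi$ by the prior $\pi'$ of Proposition 4.2. There are three cases.

- If $u=0$ and $x_\tau(g)>0$, apply Proposition 4.1(i) to $\pi'$, with $y=h(f)$, $x=x_\tau(g)-\eta$ and $\eta$ small.
- If $x_\tau(g)=0$, then $g\ne f_*$ and so $u=0$. Apply Proposition 4.1(i) instead to $(1-p)\pi+p\delta_g$, where $Mp=\sqrt{\alpha_g}$. This changes the law of $\boldsymbol f$ by at most $Mp\to0$ in total variation.
- If $u>0$, decrease it slightly so that both arguments of $\Gamma$ in (7) become positive. This is possible because $h(f_*)=1$ and $x_\tau(f_*)\ge1$. For small $\eta$, choose $u''<u'<u$ and $w$ as in Proposition 4.1(ii), with $u''/\rho+w>\tau$. Let $\sigma:=\min\{T,\lfloor u''L/\rho\rfloor\}$. For large $M$, we have $N(\sigma)\le K\sigma\le u'ML$, and $T\le\tau L$ implies $T\le\sigma+wL$. Proposition 4.1(ii) applies.

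Thus $\liminf\mathcal J_h^{\rm pw}/L\ge\tau^{\rm pw}(h)$.

*Average constraint.* Let $0<\tau<\tau^{\rm av}(h)$. Then $S_1(\tau)>\tau$ or $B(\tau)>\rho\tau$. In the first case, the argument above applies with $u=0$, where no sampling constraint was used.

Assume now that $B(\tau)>\rho\tau$. Enumerate the pairs $(t_l,u_l)$ of positive rationals with $u_l<B(t_l)$. For each pair, choose $g^{(l)}$ opposite to $f_*$ with $u_lD(f_*,g^{(l)})<x_{t_l}(g^{(l)})$. Let $\mu_l$ be the measure that Proposition 4.2 gives for $g^{(l)}$ and $t_l$. Let $M\pi$ equal $\sum_l2^{-l}\mu_l/L$ plus the remaining mass at $f_*$.

Apply Proposition 4.1(ii) to the corresponding $\pi'$, with $f=f_*$, $\sigma=T$ and $w=0$. Transferring back to $\pi$, we obtain
$$\mathsf P_\pi\big(T\le t_lL,\ N(T)\le u_lML\big)\to0\qquad\text{for every }l. \tag{12}$$
This remains true after conditioning on $\boldsymbol f\in\boldsymbol\Phi_M(h)$.

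Suppose that, along a subsequence, policies in $\mathcal C^{\rm av}$ have worst-case expected time at most $\tau L$ over $\boldsymbol\Phi_M(h)$. Under the conditioned prior, $(T/L,\ N(T)/(ML))$ then has a subsequential weak limit $(X,Y)$ with $\mathsf EX\le\tau$ and $\mathsf EY\le\rho\tau$.

By Proposition 3.1, $B$ is convex. Extend it continuously to $0$. By (12), $Y\ge B(X)$ almost surely. Jensen's inequality gives
$$\rho\tau\ge\mathsf EY\ge B(\mathsf EX)\ge B(\tau),$$
a contradiction. Thus $\liminf\mathcal J_h^{\rm av}/L\ge\tau^{\rm av}(h)$. ∎

## V. The proposed policy

The policy uses a weighted Bonferroni rule whose weights are attached to densities and learned from a small random set of sources. Atypical sources are sampled continuously, and the others share the remaining budget equally.

### A. Test statistics

We may take $\nu$ to be a probability measure. Since $\Phi$ is separable, there are nested finite partitions $\Pi_j$ of $\mathbb S$ that together make every member of $\Phi$ measurable, up to null sets. Let $d_j$ be the number of non-null cells of $\Pi_j$.

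We write $D_j$, $C^j_\gamma$ and $\Psi^j_\lambda$ for the quantities computed from the cell probabilities. They are continuous in the densities, because the cell probabilities are bounded away from zero on $\Phi$. They increase to $D$, $C_\gamma$ and $\Psi_\lambda$, by Jensen's inequality, martingale convergence and Fatou's lemma.

Let $\hat P_i(m,n]$ be the empirical distribution of $X_i(m+1),\dots,X_i(n)$. With empty blocks contributing zero, define
$$Z_{i,j}(m,n;g):=m\,D_j(\hat P_i(0,m],g)+(n-m)\,D_j(\hat P_i(m,n],g).$$
There are at most $(n+1)^{2d_j}$ pairs of types, and under $g$ each has probability at most $e^{-Z}$, where $Z$ is its value of the statistic. Hence
$$\mathsf P_{\boldsymbol f}\big(Z_{i,j}(m,n;f_i)\ge x\big)\le(n+1)^{2d_j}e^{-x}. \tag{13}$$
At time $t$, the evidence of source $i$ against $g$ is
$$\Lambda_i(g):=\max_{0\le m\le n\le N_i(t),\ 1\le j\le n}\big\{Z_{i,j}(m,n;g)-(2d_j+3)\log(n+1)-j\big\}.$$
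Summing (13) over $m,n,j$ gives
$$\mathsf P_{\boldsymbol f}\big(\Lambda_i(f_i)\ge x\text{ at some time}\big)\le e^{-x}. \tag{14}$$

### B. Weights

Consider the nonzero probes that take rational values and depend only on the cells of some $\Pi_j$. Rescale them to have supremum norm one, and list them as $\varphi_1,\varphi_2,\dots$, with lengths $n_1,n_2,\dots$. This list does not depend on $h$.

The infimum in (4) may be restricted to this list and to rational $s$. Indeed, conditioning a probe on the $\sigma$-field generated by all the product partitions preserves its means and does not increase its norm. Its conditional expectations on the finite partitions then converge to it boundedly. By compactness, they converge in $\mathsf L^2(f^n)$ uniformly in $f\in\Phi$. Adding a small positive constant and rounding produces probes with nearly the same norm and means.

At time zero, each source independently becomes a *sentinel* with probability $1/L$. For $\iota=(r,k,l)\in[M]^3$, put
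$$c_\iota:=\frac1{r(r+1)\,k(k+1)\,l(l+1)},\qquad y_\iota:=\log\frac2{c_\iota\min\{\alpha,\beta\}}.$$
For a sentinel $i$, let $\xi_i$ be the product of the values of $\varphi_r$ on its first $k$ disjoint blocks of $n_r$ observations. For other sources, let $\xi_i:=0$. Define
$$\hat U_\iota:=\max\Big\{1,\ L\Big(\sum_i\xi_i+2^{-l}\sum_i\xi_i^2+2^ly_\iota\Big)\Big\}.$$
The index $\iota$ is *available* once every sentinel has been observed $kn_r$ times. The current weight of $g\in\Phi$ is
$$\omega(g):=\frac1{2M}+\frac12\sum_{\iota\text{ available}}c_\iota\,\frac{\langle\varphi_r\rangle_g^k}{\hat U_\iota}. \tag{15}$$

### C. Stopping and decision rules

Source $i$ *excludes* $g$ if
$$\Lambda_i(g)+\log\omega(g)\ge\log(2/\alpha_g).$$
It is *resolved* if it excludes all of $\Phi^0$ or all of $\Phi^1$. Both $\Lambda_i$ and $\omega$ are nondecreasing in time, so a resolved source stays resolved. We stop when all sources are resolved, and declare anomalous those that exclude all of $\Phi^0$.

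**Proposition 5.1.** *With any sampling rule, these stopping and decision rules satisfy (1).*

*Proof.* Fix $\boldsymbol f\in\Phi^M$, and let $U_\iota:=\sum_i\langle\varphi_r\rangle_{f_i}^k=L\sum_i\mathsf E\xi_i$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, independence gives
$$\mathsf E\exp\Big\{2^{-l}\sum_i(\mathsf E\xi_i-\xi_i)-4^{-l}\sum_i\xi_i^2\Big\}\le1.$$
Thus $\hat U_\iota<\max\{1,U_\iota\}$ with probability at most $e^{-y_\iota}$.

Define a deterministic weight $\omega^*$ by summing over all $\iota$ in (15) and replacing $\hat U_\iota$ with $\max\{1,U_\iota\}$. Then $\sum_i\omega^*(f_i)\le1$. Outside an event of probability at most $\min\{\alpha,\beta\}/2$, we have $\omega\le\omega^*$ at all times.

A misclassified source has excluded its own density. By (14), the false alarm probability is at most
$$\frac\alpha2+\frac\alpha2\sum_i\omega^*(f_i)\le\alpha.$$
The same argument applies to missed detections. ∎

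We also need a crude bound on the sample sizes. By compactness, there are $j_0$ and $c_0>0$ such that $C^{j_0}_{1/2}(f,g)\ge c_0$ for all opposite $f,g$. By (9), $D_{j_0}(P,f)\le c_0$ then implies $D_{j_0}(P,g)\ge c_0$.

Let $\bar n_i$ be the number of observations after which source $i$ would be resolved if $\omega$ were replaced by its lower bound $1/(2M)$. By (13), there is a constant $C$ such that $\mathsf P_{\boldsymbol f}(\bar n_i>n)\le e^{-c_0n/2}$ for $n\ge CL$. Consequently,
$$\sup_{\boldsymbol f\in\Phi^M}\mathsf E_{\boldsymbol f}\big[\max_i\bar n_i^2\big]=O(L^2). \tag{16}$$

### D. Sampling rule

Define
$$\mathsf d(P,Q):=\sum_j2^{-j}\sum_{E\in\Pi_j}|P(E)-Q(E)|.$$
For densities, $\mathsf d(f,g)\le\|f-g\|_1$. By Hoeffding's inequality, for each $\delta>0$ there are $c,C>0$ such that
$$\mathsf P_{\boldsymbol f}\big(\mathsf d(\hat P_i(0,n],f_i)>\delta\big)\le Ce^{-cn}\qquad\text{for all }\boldsymbol f,i,n. \tag{17}$$
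Let $\bar P$ be the empirical distribution of $X_1(1),\dots,X_M(1)$.

Divide time into rounds of $\ell:=\lceil\sqrt L\rceil$ instants. Put $K':=K-\lceil3M/L\rceil$ and $\ell':=\lfloor\ell K'/M\rfloor$, so that $\ell'/\ell\to\rho$. Sources become *flagged* as follows, and flags are permanent.

1. The sentinels are flagged at time zero, unless there are more than $2M/L$ of them.
2. In each round, every flagged source is sampled at every instant, and every other source is sampled $\ell'$ times.
3. At the end of each of the first $\lfloor L\rfloor$ rounds, we flag the $\lfloor M/L^2\rfloor$ unflagged sources whose empirical distributions are farthest from $\bar P$ in $\mathsf d$.

At most $3M/L$ sources are ever flagged. Since $M\ell'\le K'\ell$ and $\ell'\le\ell$, the others can be served cyclically with $K'$ observations per instant. For the finitely many $M$ with $\ell'<1$, we simply sample all sources cyclically.

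By (16), the policy stops almost surely. It therefore belongs to $\mathcal C^{\rm pw}$.

## VI. Asymptotic optimality

Fix a profile $h$ and $\tau>0$. Enumerate the pairs $(\varphi_r,s)$ with $s>0$ rational and $n_r\le\tau s$, starting with the constant probe $1$. Let $H^j(g)$ be the minimum of the expression in (4) over the first $j$ pairs. The functions $H^j$ are continuous, take values in $[0,1]$, and decrease to $H_\tau$.

**Lemma 6.1.** *Suppose that $S_\rho(\tau)<\tau$. The following holds for all large $j$. Let $f\in F$, let $g$ be opposite to $f$, and let $u,w\in[0,\tau+1]$ satisfy $u/\rho+w\ge\tau$. Then, for every distribution $P$ on $\Pi_j$,*
$$uD_j(f_*,f)+wD_j(P,f)\le h(f)+\tfrac1j\quad\Longrightarrow\quad uD_j(f_*,g)+wD_j(P,g)>a_g+H^j(g)+\tfrac1j.$$

*Proof.* Suppose there are counterexamples for infinitely many $j$. Along a subsequence, their values of $(f,g,u,w)$ converge, and we use the same letters for the limit.

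Fix $i$. For $j\ge i$ we have $D_i\le D_j$ and $H^j\le H^i$. Apply (9) on $\Pi_i$ and pass to the limit, using continuity and the upper semicontinuity of $h$. We find that
$$y_i:=h(f)-uD_i(f_*,f)\ge0,\qquad x_i:=a_g+H^i(g)-uD_i(f_*,g)\ge0,$$
and that $wC^i_\gamma(f,g)\le\gamma y_i+(1-\gamma)x_i$ for every $\gamma\in(0,1)$.

Letting $i\to\infty$ shows that $(f,g,u)$ is admissible and that $w$ is at most the corresponding value of $\Gamma$ in (7). Thus $\tau\le u/\rho+w\le S_\rho(\tau)$, a contradiction. ∎

Given $j$, put $\eta:=1/(4j)$. Choose $\delta>0$ such that
$$\mathsf d(P,f_*)\le3\delta\quad\Longrightarrow\quad(\tau+1)\sup_{g\in\Phi}|D_j(P,g)-D_j(f_*,g)|\le\eta. \tag{18}$$
Fix $\tau'\in(\tau,\tau+1)$, and let $t:=\lceil\tau'L\rceil$. For the analysis, let sampling continue until time $t$ even if the policy has stopped. In the rest of this section, all probability estimates are uniform over $\boldsymbol f\in\boldsymbol\Phi_M(h)$.

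**Lemma 6.2.** *The following statements hold w.h.p.*

*(i) Once every sentinel has $t$ observations, $\omega(g)\ge M^{-H^j(g)-\eta}$ for all $g\in\Phi$.*

*(ii) $Z_{i,j}(m,n;f_i)\le(h(f_i)+\eta)L$ for all $i$ and all $m\le n\le t$.*

*(iii) Under the rule of Section V-D, if source $i$ is still unflagged after round $k\ge1$ and $k\ell\le t$, then $\mathsf d(\hat P_i(0,k\ell'],f_*)\le3\delta$.*

*Proof.* (i) Let $(\varphi_r,s)$ be one of the first $j$ pairs. Put $G:=\|\varphi_r\|_s\ge1$ and $k:=\lceil L/s\rceil$, and choose $l$ with $2G^k\le2^l\le4G^k$. For large $M$, the index $\iota=(r,k,l)$ is available, because $kn_r\le\tau L+n_r\le t$.

For $f\in F$,
$$\langle\varphi_r\rangle_f^k\le G^kM^{-h(f)},\qquad \langle\varphi_r^2\rangle_f^k\le G^{2k}M^{-h(f)}.$$
By (2), $\sum_i\mathsf E\xi_i\le G^k$ and $\sum_i\mathsf E\xi_i^2\le G^{2k}$. Hence $\mathsf E|\sum_i\xi_i|\le2G^k$.

Since $y_\iota=O(L)$, it follows that $\mathsf E\hat U_\iota=O(L^2G^k)$, so $\hat U_\iota\le L^3G^k$ w.h.p. Also $c_\iota=M^{-o(1)}$. Thus, simultaneously for these $j$ pairs and all $g$,
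$$\omega(g)\ge M^{-o(1)}\big(\langle\varphi_r\rangle_g/G\big)^k.$$
For the pair attaining $H^j(g)$, the last factor equals $e^{-ksH^j(g)}\ge e^{-s}M^{-H^j(g)}$. This proves (i).

(ii) By (13) and (2), the probability of failure is at most $(t+1)^{2d_j+2}LM^{-\eta}\to0$.

(iii) By (3) and the law of large numbers, $\mathsf d(\bar P,f_*)\le\delta$ w.h.p. Call $i$ *exceptional* if $\mathsf d(\hat P_i(0,n],f_*)>\delta$ for some $n\ge\ell'$. By (3) and (17), the expected number of exceptional sources is $o(M/L^2)$. W.h.p. there are fewer than $\lfloor M/L^2\rfloor$ of them.

On these events, suppose that a source left unflagged after round $k$ were farther than $2\delta$ from $\bar P$. Then so would be every source flagged in that round. All of those would be exceptional, which is impossible. The triangle inequality gives (iii). ∎

*Proof of Theorem 3.1.* Let $\tau>\tau^{\rm pw}(h)$, and take $j$ from Lemma 6.1. We work on the events of Lemma 6.2 and on the event that there are at most $2M/L$ sentinels. The sentinels then have $t$ observations at time $t$.

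Fix a source $i$. Let $k$ be the last round completed by time $t$ after which $i$ was unflagged, with $k=0$ if there is none. Put
$$m:=k\ell',\qquad n:=N_i(t),\qquad u:=m/L,\qquad w:=(n-m)/L.$$
The sampling rule gives $n-m\ge t-(k+1)\ell$. Hence $u/\rho+w\ge\tau'-o(1)\ge\tau$.

Let $P:=\hat P_i(m,n]$, chosen arbitrarily if $n=m$. By Lemma 6.2(ii), (iii) and (18),
$$uD_j(f_*,f_i)+wD_j(P,f_i)\le h(f_i)+2\eta.$$
Lemma 6.1 and (18) now give, for every $g$ opposite to $f_i$,
$$Z_{i,j}(m,n;g)\ge(a_g+H^j(g)+3\eta)L.$$
By Lemma 6.2(i), for large $M$,
$$\Lambda_i(g)+\log\omega(g)\ge(a_g+2\eta-o(1))L\ge\log(2/\alpha_g).$$
Every source is therefore resolved by time $t$, and $T\le t$ w.h.p.

Each source receives at least $\ell'$ observations per round, so (16) gives $\mathsf E_{\boldsymbol f}[T^2]=O(L^2)$. By the Cauchy–Schwarz inequality, $\mathsf E_{\boldsymbol f}[T]\le(\tau'+o(1))L$.

The policy does not depend on $h$, $\tau$, $\tau'$ or $j$. Letting $\tau$ and $\tau'$ decrease to $\tau^{\rm pw}(h)$, and using Section IV-C, completes the proof. ∎

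*Proof of Theorem 3.2.* Let $\tau>\tau^{\rm av}(h)$. Take $j$ so large that Lemma 6.1 holds with $1$ in place of $\rho$, and
$$\rho\tau D_j(f_*,g)>a_g+H^j(g)+1/j\qquad\text{for all }g\text{ opposite to }f_*. \tag{19}$$
Such a $j$ exists by compactness. Indeed, the difference of the two sides of (19) is continuous in $g$, and it increases with $j$ to a positive limit because $B(\tau)<\rho\tau$.

Keep the statistics and decision rule of Section V, but sample as follows. Until time $t$, sample every source at every instant, except that a non-sentinel is *paused* once
$$\Lambda_i(g)\ge(a_g+H^j(g)+2\eta)L\qquad\text{for all }g\text{ in one of the two classes}.$$
After time $t$, sample all sources. Let $T_0$ be the first time at which all sources are resolved. Take no observations after $T_0$, and stop at
$$T:=\max\{T_0,\ \lceil N(T_0)/K\rceil\}.$$
Then $N(T)\le KT$, so this policy belongs to $\mathcal C^{\rm av}$.

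By Lemma 6.2(i), w.h.p. all paused sources are resolved at time $t$. Every other source has $t$ observations, and is resolved by Lemma 6.2(i), (ii) and Lemma 6.1 with $u=0$. Thus $T_0\le t$ w.h.p.

Let $n:=\lceil\rho\tau L\rceil$. By (18) and (19), a non-sentinel with $\mathsf d(\hat P_i(0,n],f_*)\le3\delta$ is paused after at most $n$ observations. By (3) and (17), this covers all but $o_{\mathsf P}(M)$ sources. Hence $N(T_0)\le(\rho\tau+o_{\mathsf P}(1))ML$, and $T\le t$ w.h.p.

Finally, $T\le(M/K)(t+\max_i\bar n_i)+1$. As before, (16) gives $\mathsf E_{\boldsymbol f}[T]\le(\tau'+o(1))L$. Together with Section IV-C, this proves the theorem. ∎

## VII. No universal policy under the average constraint

The last construction used $h$ to decide when to pause. We now show that such knowledge is necessary. If a policy detects a concealed group late, it must resume sampling almost all sources, and some of them will then be slow to classify.

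*Proof of Theorem 3.3.* Let $\tau_0$ be large, depending on $\rho$, and set
$$s:=\frac1{2\tau_0},\qquad \theta_1:=1+\sqrt s,\qquad \xi:=\frac{s^3}5,\qquad a=b:=\rho\tau_0.$$
Let $h(g_0)=1$, $h(g_{\theta_1})=1/2$, and $h=-\infty$ elsewhere. Let $h'$ agree with $h$ except that $h'(g_1)=\xi$.

*Step 1: the two optimal times are close.* For $1\le\theta<\theta_1$,
$$\tfrac12-\tau_0(\theta_1-\theta)^2\le\sqrt{2\tau_0}\,(\theta-1).$$
For $\theta\ge\theta_1$, the right-hand side is at least $1$. By (6) and $H\le1$, under $h$ we therefore have
$$H_{\tau_0}(g_\theta)\le\sqrt{2\tau_0}\,(\theta-1)\le b(\theta^2-1),\qquad 1\le\theta\le2,$$
when $\tau_0$ is large. Under $h'$, the same bound holds with $\xi$ added.

Thus $B(\tau_0)\le b$ under $h$, and $B(\tau_0)\le b+\xi$ under $h'$. For both profiles, $S_1\le(1+\sqrt{1+\rho\tau_0})^2<\tau_0$ when $\tau_0$ is large, because $\rho<1$. Hence
$$\tau^{\rm av}(h)\le\tau_0,\qquad \tau^{\rm av}(h')\le\tau_0+\xi/\rho<\tau_0+\tfrac12. \tag{20}$$

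*Step 2: optimality for $h$ leaves no spare observations.* Consider a sequence in $\mathcal C^{\rm av}$ that is asymptotically optimal for $h$. Let $\pi$ put mass $M^{-1/2}$ at $g_{\theta_1}$ and the rest at $g_0$. Then $\boldsymbol f\in\boldsymbol\Phi_M(h)$ w.h.p. Conditionally on this event, (20) and the average constraint show that $Y:=N(T)/(ML)$ has mean at most $b+o(1)$.

For any $\eta>0$, mixing in an atom of mass $M^{-1-\eta}$ at $g_1$ changes the law of $\boldsymbol f$ by $o(1)$ in total variation. Apply Proposition 4.1(ii) to that prior, with $f=g_0$, $g=g_1$, $\sigma=T$ and $w=0$. Since $\eta$ is arbitrary, $Y\ge b-o_{\mathsf P}(1)$ under $\mathsf P_\pi$. Together with the bound on the mean, this gives $Y\to b$ in probability.

Let $n:=\lfloor(\tau_0-\frac12)L\rfloor$ and $\sigma:=\min\{T,n\}$. We conclude that
$$\mathsf P_\pi\big(N(\sigma)\le(b+\xi/4)ML\big)\to1. \tag{21}$$

*Step 3: the extra group is undetectable at time $n$.* Let $\pi'$ be the normalization of $M\pi+M^\xi\delta_{g_1}$, and put $P:=M\int f^n\pi(df)\ge M^{1/2}g_{\theta_1}^n$. For $p,v>0$,
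$$(\sqrt{p+v}-\sqrt p)^2\le\min\{v,\ v^2/p\}\le v^{1+s}p^{-s}.$$
Since $\int g_1^{1+s}g_{\theta_1}^{-s}=e^{s^2(1+s)}$ and $ns\le(1-s)L/2$,
$$\int\Big(\sqrt{P+M^\xi g_1^n}-\sqrt P\Big)^2\le M^{(1+s)\xi-s/2}\,e^{ns^2(1+s)}\le M^{(1+s)\xi-s^3/2}\to0.$$
As after (11), the laws of the first $n$ observations of all sources under $\pi$ and $\pi'$ differ by $o(1)$ in total variation. Thus (21) also holds under $\pi'$.

*Step 4: resuming takes time.* Apply Proposition 4.1(ii) to $\pi'$ with
$$f=g_0,\quad g=g_1,\quad y=1,\quad x=b+\xi,\quad u=b+\xi/2,\quad u'=b+\xi/4,\quad w=1.$$
This is allowed because $\Gamma(g_0,g_1;1,\xi/2)>1$. By Step 3, $T>\sigma+L$ w.h.p. under $\pi'$. On that event $\sigma=n$.

Under $\pi'$, we have $\boldsymbol f\in\boldsymbol\Phi_M(h')$ w.h.p. Therefore
$$\sup_{\boldsymbol f\in\boldsymbol\Phi_M(h')}\mathsf E_{\boldsymbol f}[T]\ge\big(\tau_0+\tfrac12-o(1)\big)L.$$
By (20), the sequence is not asymptotically optimal for $h'$. ∎

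## VIII. Conclusion

With many sources, the time needed to identify anomalies depends on the whole population, including groups of sources that are absent but cannot yet be ruled out. We determined this time to first order under both forms of the sampling constraint. The pathwise constraint admits a universally optimal policy. The average constraint permits further savings, but obtaining all of them can require knowledge of the profile.

The optimality results assume classes common to all sources, a single dominant density, and a budget proportional to $M$. The error guarantee holds for every configuration. We have not optimized the computational cost or the finite-sample performance of the policy. Natural next questions are the case of several dominant densities and the exact price of adaptation under the average constraint.

## Appendix A. Proof of Proposition 3.1

(i) The first two terms in the definition of $\|\varphi\|_s$ give the lower bound on $H_\tau(g)$. The constant probe gives the upper bound. Monotonicity in $\tau$ is immediate.

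A tensor product of probes is a probe, and
$$\|\varphi\otimes\varphi'\|_{s+s'}\le\|\varphi\|_s\|\varphi'\|_{s'},\qquad \|\varphi\|_{s+c}\le e^c\|\varphi\|_s\quad(c\ge0).$$
Let $(\varphi,s)$ and $(\varphi',s')$ be feasible in (4) for $\tau$ and $\tau'$, and let $0<\gamma<1$. Take the tensor product of $\lfloor\gamma z/s\rfloor$ copies of $\varphi$ and $\lfloor(1-\gamma)z/s'\rfloor$ copies of $\varphi'$. At scale $z$, it is feasible for $\gamma\tau+(1-\gamma)\tau'$. Letting $z\to\infty$ and optimizing over the two pairs proves convexity.

(ii) *Lower bound.* Let $\varphi$ be a probe of length $n\le\tau s$, let $G:=\|\varphi\|_s$, and let $0<|\lambda|\le1/2$. Since $1/|\lambda|\ge2$,
$$\langle|\varphi|^{1/|\lambda|}\rangle_{p_k}\le G^{1/|\lambda|}e^{-sh(p_k)}.$$
Hölder's inequality with weights $\lambda_1,\dots,\lambda_r,1-|\lambda|$ gives
$$\langle\varphi\rangle_g\le e^{n\Psi_\lambda(g)}\prod_k\langle|\varphi|^{1/|\lambda|}\rangle_{p_k}^{\lambda_k}\le G\exp\Big\{s\tau\Psi_\lambda(g)-s\sum_k\lambda_kh(p_k)\Big\}.$$
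Together with (i), this proves "$\ge$" in (5).

*Upper bound.* Take $j$ so large that $\Pi_j$ distinguishes $g$ from every $p_k\ne g$. Write $\bar f$ for the vector of cell probabilities of $f$, and $e(x)$ for the indicator vector of the cell containing $x$. Let $P$ attain
$$V_j:=\min_P\Big\{\tau D_j(P,g)+\tfrac12\max_k\big(h(p_k)-\tau D_j(P,p_k)\big)^+\Big\},$$
and let $P_n\to P$ be types of size $n$. Define
$$\varphi:=\mathbf 1\{x_{2r+1},\dots,x_{2r+n}\text{ have type }P_n\}\prod_{k:\,p_k\ne g}\tfrac12\big(e(x_{2k-1})-\bar p_k\big)\cdot\big(e(x_{2k})-\bar p_k\big).$$
Under $f$, the $k$th factor has mean $\frac12\|\bar f-\bar p_k\|_2^2$. Thus $\varphi$ is a probe, and its mean vanishes at every $p_k\ne g$. Moreover, as $n\to\infty$,
$$\|\varphi\|_\infty\le1,\qquad \langle\varphi\rangle_g=e^{-nD_j(P,g)+o(n)},\qquad \langle\varphi^2\rangle_{p_k}\le e^{-nD_j(P,p_k)+o(n)}.$$
Taking $s=(n+2r)/\tau$ in (4) gives $H_\tau(g)\le\max\{h(g),V_j\}$.

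Next, write
$$V_j=\min_P\ \max_{\lambda\ge0,\ |\lambda|\le1/2}\Big\{\tau D_j(P,g)+\sum_k\lambda_k\big(h(p_k)-\tau D_j(P,p_k)\big)\Big\}.$$
The expression is affine in $\lambda$. It is convex in $P$, because $\sum P\log P$ has coefficient $\tau(1-|\lambda|)>0$. By the minimax theorem and Gibbs' variational formula,
$$V_j=\max_\lambda\Big\{\sum_k\lambda_kh(p_k)-\tau\Psi^j_\lambda(g)\Big\}.$$
The functions in braces are continuous on a compact set and decrease with $j$. Their maxima therefore converge to the maximum of their pointwise limit. This proves "$\le$" in (5). ∎

## Appendix B. Proof of Lemma 4.1

Suppose first that $x,y>0$. The function
$$\psi(\gamma):=\gamma y+(1-\gamma)x-wC_\gamma(f,g)$$
is continuous and strictly positive on $[0,1]$. Let $\gamma$ minimize it, and let $p$ be the density proportional to $f^\gamma g^{1-\gamma}$. With $W:=\log\big(M^yf^n/(M^xg^n)\big)$,
$$\int\min\{M^yf^n,M^xg^n\}=M^{\psi(\gamma)+o(1)}\ \mathsf E_{p^n}\big[\min\{e^{(1-\gamma)W},e^{-\gamma W}\}\big].$$
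Under $p^n$, the law of large numbers gives $W/L\to\psi'(\gamma)$ in probability. This derivative is zero if $0<\gamma<1$, nonnegative if $\gamma=0$, and nonpositive if $\gamma=1$. In each case the expectation is at least $M^{-o(1)}$. Since $\psi(\gamma)>0$, the claim follows.

If $x=0$, then $wD(g,f)<y$. We may decrease $V$ so that $V\to\infty$ and $V=M^{o(1)}$. The law of large numbers then gives
$$\int\min\{Uf^n,Vg^n\}\ge V\,\mathsf P_{g^n}(Uf^n\ge Vg^n)\to\infty.$$
The case $y=0$ is symmetric. ∎
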